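# Unreplicated Genes in Semilinear Normalization: Minimax Rates, and a Parametric Rate Under Gaussian Spot Noise

Claude

*Autonomous unpublished manuscript*

In-slide normalization of microarray data estimates an intensity effect $m$ from the few genes that are printed twice. The other genes are set aside, because each brings its own nuisance parameter. We show that these genes can change the rate of convergence. The slide has $N$ genes, of which a random sample of $n$ is duplicated. Each gene has a fixed effect and its own intensity distribution, and the two may be related in any way. The errors are normal and independent of the intensities. The function $m$ has smoothness $s$ in $d$ variables and is estimated up to an additive constant. Suppose that the observable dependence function of two duplicate intensities has smoothness $t$. Then, under boundedness and moment conditions, the minimax mean squared error is of order $N^{-2s/(2s+d)}+n^{-2u/(2u+d)}$, where $u=\max(s,t)$. If the gene effects are bounded, and the intensities are Gaussian with bounded gene-specific means and a common variance, the order is $N^{-2s/(2s+d)}+1/\{n+(\log N/\log\log N)^2\}$ for all $0\le n\le N$. In that case the whole curve is root-$n$ estimable once $N\ge n^{1+d/(2s)}$.

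KEY WORDS: Confounding; Fixed effects; Incidental parameters; Minimax rate; Normalization; Partial consistency; Singletons.

## 1. INTRODUCTION

The log-ratios measured on a two-color microarray are distorted by an amount that depends on the intensity of the spot. The lowess method (Yang et al. 2002) removes the regression of log-ratio on intensity. When the true expression changes are themselves related to intensity, it removes part of the biological signal as well.

Fan, Tam, Vande Woude, and Ren (2004) avoided this difficulty by comparing duplicate spots of one gene within a slide. Fan, Peng, and Huang (2005), cited below as FPH, developed the theory of the resulting semilinear model. With $n$ duplicated genes, they estimated block effects at rate $n^{-1/2}$ and the intensity effect at rate $n^{-2/5}$, although the gene effects cannot be estimated consistently.

The slower rate governs the accuracy of normalization, and $n$ is small. The slide studied by FPH has 111 duplicated clones among nearly 20,000. The others are not used, on the grounds that a free gene effect absorbs a single observation. In their rejoinder, FPH argued that all $N$ genes could give the rate $n^{-1/2}+N^{-2/5}$ if several arrays with identical gene effects were pooled. That is again a biological assumption, and Tibshirani questioned it in the discussion. We ask how much can be learned from one slide without it.

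Consider the model

$$Y_{gi}=\alpha_g+m(X_{gi})+\varepsilon_{gi},\qquad g=1,\dots,N,\quad i=1,2, \tag{1}$$

where $Y_{gi}$ is the log-ratio and $X_{gi}\in\mathbb R^d$ contains the log-intensity and any other spot covariates. Both $X_{g1}$ and $X_{g2}$ have density $p_g$, the errors are $\mathrm N(0,\sigma^2)$, and all the $X_{gi}$ and $\varepsilon_{gi}$ are independent. The pairs $(\alpha_g,p_g)$ are fixed and unknown. We observe the first spot of every gene. We observe the second only for $g\in\mathcal D$, where $\mathcal D$ is a simple random sample of size $n$, drawn independently of the data. Block effects are added in Section 4.

The theory of FPH takes all the $p_g$ to be equal. We let them differ, so that weakly and strongly expressed genes may respond differently to treatment.

Put $p=N^{-1}\sum_gp_g$. A constant can be moved between $m$ and the $\alpha_g$, so we measure accuracy on a region $\Omega$ by

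$$\mathrm{MSE}(\hat m)=\mathrm E\min_{c}\int_\Omega(\hat m-m-c)^2\,p .$$

Over curves of smoothness $s$, a method that ignores the unreplicated genes cannot improve on the order $n^{-2s/(2s+d)}$, even if all $\alpha_g$ are known. This limit applies to the estimator of FPH and to nonparametric panel estimators based on within-unit contrasts, such as that of Henderson, Carroll, and Li (2008).

We prove three results.

- For intensity distributions of arbitrary form, subject to boundedness and moment conditions, the smoothness that governs the rate in $n$ is $\max(s,t)$. Here $t$ is the smoothness of the dependence between duplicate intensities (Theorem 1).
- If the two intensities admit a sufficient statistic with a known conditional law, and $m$ and the $\alpha_g$ are bounded, the confounding can be removed at a mean squared cost of order $1/n$. This needs two explicit design constants to be finite, but no smoothness (Theorem 2).
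- For Gaussian intensities with a common variance and bounded gene parameters, we find the minimax rate for every $0\le n\le N$ (Theorem 3). With $s=2$ and $d=1$, one slide gives the error $O(n^{-1/2}+N^{-2/5})$.

Several earlier ideas are related. Bruno, Magazzini, and Stampini (2020) used singletons to reduce variance in linear panel models. Kallus, Puli, and Shalit (2018) corrected a large confounded sample with a small unconfounded one, assuming a parametric bias. Cai and Pu (2024) studied transfer between regressions whose difference is assumed to be close to a polynomial. We make no assumption on the form of the bias; its regularity follows from the replication structure.

Conditioning on a within-unit statistic goes back to Mundlak (1978), and was developed by Altonji and Matzkin (2005) and Arkhangelsky and Imbens (2024). Eckles, Ignatiadis, Wager, and Wu (2020) treated noise in a covariate as a source of randomization in discontinuity designs. Other theory for normalization uses several arrays (Huang, Wang, and Zhang 2005) or negative controls (Jiang, Gagnon-Bartsch, and Speed 2023). To our knowledge, the joint rates in $n$ and $N$ obtained here are new.

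Section 2 treats general intensity distributions, and Section 3 establishes the parametric rate. Section 4 draws consequences for the design of a slide, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. GENERAL INTENSITY DISTRIBUTIONS

### 2.1 The Confounding Function

Write $\bar{\mathrm E}$ for expectation when the gene is drawn uniformly from $\{1,\dots,N\}$, and write $(X,Y)$ for its first spot. Smoothing all first spots estimates

$$r(x)=\bar{\mathrm E}(Y\mid X=x)=m(x)+b(x),\qquad b(x)=\frac1N\sum_g\alpha_g\frac{p_g(x)}{p(x)}. \tag{2}$$

Thus $b$ is the bias of lowess normalization. The whole slide is available for estimating $r$, and the duplicates are needed only for $b$.

The intensities of a randomly chosen duplicate pair have joint density $p(x)p(x')\rho(x,x')$, where

$$\rho(x,x')=\frac1N\sum_g\frac{p_g(x)}{p(x)}\,\frac{p_g(x')}{p(x')} .$$

We call $\rho$ the dependence function. Let $\nabla_h^J$ be the $J$th difference with step $h\in\mathbb R^d$. Applying it in both arguments of $\rho$ gives $N^{-1}\sum_g\{\nabla_h^J(p_g/p)(x)\}^2$ on the diagonal. Hence, by the Cauchy–Schwarz inequality,

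$$\{\nabla_h^Jb(x)\}^2\le\Big(\frac1N\sum_g\alpha_g^2\Big)\,(\nabla_h^J\otimes\nabla_h^J)\rho\,(x,x),\qquad J\ge0. \tag{3}$$

This is the usual smoothness bound in a reproducing kernel Hilbert space, here with kernel $\rho$. Gene effects of bounded mean square, however they are arranged, cannot make $b$ rougher than $\rho$ permits.

### 2.2 A Two-Step Estimator and the Minimax Rate

Let $H^s(B)$ be the Hölder class of functions whose derivatives of order less than $s$, including order zero, are bounded by $B$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$. In this section $\Omega=[0,1]^d$. Fix $s,t>0$ and $B\ge2$, and put $J=\lfloor t\rfloor+1$. Let $\Theta_1$ consist of all parameter values satisfying the following conditions.

1. $m\in H^s(B)$ on $\Omega$, and $1/B\le\sigma\le B$.
2. $N^{-1}\sum_g e^{|\alpha_g|}\le B$.
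3. $1/B\le p\le B$ on $\Omega$, and $1/B\le\rho\le B$ on $\Omega^2$.
4. $(\nabla_h^J\otimes\nabla_h^J)\rho\,(x,x)\le B|h|^{2t}$ whenever $x,\,x+Jh\in\Omega$.

Conditions 3 and 4 concern only the law of an observable pair of intensities. The density $p$ need not be smooth. In the setting of FPH, $\rho\equiv1$. For every $t$ and a suitable $B$, the two conditions also hold for normal, logistic, or Student intensities whose gene-specific locations and log-scales are bounded.

By (3) and the inequality $a^2\le e^{|a|}$, the function $b$ belongs to

$$\Lambda^t(B)=\{f\text{ on }\Omega:\ |f|\le B,\ |\nabla_h^Jf|\le B|h|^t\}.$$

Suppose that $t>s$. We may assume $n\le N/2$, discarding second spots at random if necessary. In the steps below, nets are taken in the supremum norm, and only spots or pairs of spots lying in $\Omega$ are used.

*Step 1.* Draw a random set $\mathcal U$ of $\lfloor N/2\rfloor$ genes outside $\mathcal D$. Regress their log-ratios on their intensities by least squares over an $N^{-s/(2s+d)}$-net of $H^s(B)+\Lambda^t(B)$. Call the result $\hat r$.

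*Step 2.* Let $\hat b$ minimize

$$\sum_{g\in\mathcal D}\big[Y_{g1}-Y_{g2}-(\hat r-f)(X_{g1})+(\hat r-f)(X_{g2})\big]^2$$

over $f$ in an $n^{-t/(2t+d)}$-net of $\Lambda^t(B)$. Set $\hat m=\hat r-\hat b$.

If $t\le s$, we fit $m$ directly to the differences $Y_{g1}-Y_{g2}$ over an $n^{-s/(2s+d)}$-net of $H^s(B)$.

**Theorem 1.** *In model (1), with randomly chosen duplicates and under conditions 1–4,*

$$\inf_{\hat m}\sup_{\Theta_1}\mathrm{MSE}(\hat m)\asymp N^{-2s/(2s+d)}+n^{-2u/(2u+d)},\qquad u=\max(s,t),$$

*for $N\ge2$ and $1\le n\le N$. The constants depend only on $(s,t,d,B)$, and the estimator above attains the rate.*

When $t\le s$, setting the unreplicated genes aside loses nothing in rate. When $t>s$, $n\to\infty$, and $n=o(N)$, every method that does so has a suboptimal rate. The term involving $n$ then no longer depends on the roughness of $m$.

## 3. A PARAMETRIC RATE FOR THE NONPARAMETRIC COMPONENT

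### 3.1 Conditional Profile Estimator

The exponent of $n$ in Theorem 1 is less than 1 for every $t$. To reach 1, we use the duplicates in a different way.

Suppose that there is a statistic $S_g=S(X_{g1},X_{g2})$ such that the conditional density of $X_{g1}$ given $S_g$ is a known function $\kappa(x\mid S_g)$, the same for all genes. Then

$$\mathrm E\,\kappa(x\mid S_g)=p_g(x). \tag{4}$$

One duplicate pair therefore gives an unbiased estimate of its gene's entire intensity density, with no bandwidth. Frees (1994) used a related effect to estimate densities of functions of several observations at the root-$n$ rate.

In this subsection the covariate may lie in any $\sigma$-finite measure space. The region $\Omega$ is the whole space, and $\|\cdot\|$ is the norm of $L^2(p)$. Define

$$Af(S)=\int f(x)\kappa(x\mid S)\,dx,\qquad Tf(x)=\frac{\bar{\mathrm E}\{\kappa(x\mid S)Af(S)\}}{p(x)},\qquad v(x)=\frac{\bar{\mathrm E}\{\kappa(x\mid S)Y\}}{p(x)}.$$

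Substituting (1) and using (4) gives $v=b+Tm$. With (2), this yields

$$(I-T)m=r-v. \tag{5}$$

Equation (5) is a population analog of the backfitting equation of FPH. Both $T$ and $v$ are ratios of plain averages, and only $r$ calls for smoothing.

Assume that $|m|\le B$ and $|\alpha_g|\le B$. The estimator has three steps.

*Step 1.* Let $\hat r$ be any estimator of $r$, truncated to $[-2B,2B]$.

*Step 2.* With sums over $g\in\mathcal D$ and $0/0=0$, put

$$\hat p(x)=\frac1n\sum\kappa(x\mid S_g),\qquad \hat Tf(x)=\frac{\sum\kappa(x\mid S_g)Af(S_g)}{n\hat p(x)},\qquad \hat v(x)=\frac{\sum\kappa(x\mid S_g)Y_{g1}}{n\hat p(x)},$$

and truncate $\hat v$ to $[-2B,2B]$.

*Step 3.* Let $\hat m$ minimize the convex criterion $\int(f-\hat Tf-\hat r+\hat v)^2\hat p$ over $|f|\le B$.

Two constants describe the design. The first is the squared maximal correlation

$$\lambda=\sup_f\frac{\operatorname{var}Af(S)}{\operatorname{var}f(X)},$$

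computed for a uniformly drawn gene. For a probability density $w$, let $\chi_w(S)=\int\kappa^2(x\mid S)/w(x)\,dx$. The second constant is

$$\chi=\inf_w\bar{\mathrm E}\{\chi_p(S)\chi_w(S)\}.$$

**Theorem 2.** *In model (1), with $n\ge1$ randomly chosen duplicates, suppose that $\kappa$ is known, $|m|\le B$, $|\alpha_g|\le B$, $\lambda<1$, and $\chi<\infty$. Then, for every $\hat r$ as in Step 1,*

$$\mathrm{MSE}(\hat m)^{1/2}\le\frac{2}{1-\lambda}\left\{\big(\mathrm E\|\hat r-r\|^2\big)^{1/2}+(18B+\sigma)\sqrt{\frac{\chi}{n}}\right\}. \tag{6}$$

*If $S$ is symmetric in the two spots, then $1-\lambda\ge\frac16\min_{g,g'}\int\min(p_g,p_{g'})$.*

The first term in (6) is the error of an ordinary regression on $N$ observations. Any method may be used for it, and sample splitting is not needed. The second term accounts for the $N$ nuisance pairs $(\alpha_g,p_g)$, and it is of parametric order.

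*Example 1.* Let the raw intensities be gamma with known shape $\nu>1$ and gene-specific rates in $[1/B,B]$. With $S=X_1+X_2$, we have $\kappa(x\mid S)\propto x^{\nu-1}(S-x)^{\nu-1}S^{1-2\nu}$. The choice $w(x)\propto1/\{x(1+\log^2x)\}$ gives $\chi_w(S)\le C(1+\log^2S)$. The density of $S$ at $x+y$, divided by $p(x)$, is at most $C(x+y)^{2\nu-1}x^{1-\nu}e^{-y/B}$. Hence

$$\chi\le C\iint x^{\nu-1}y^{2\nu-2}(x+y)^{1-2\nu}e^{-y/B}\{1+\log^2(x+y)\}\,dx\,dy .$$

The substitution $x=yz$ shows that this is finite. The overlaps $\int\min(p_g,p_{g'})$ are bounded below, so (6) holds with constants free of $N$.

### 3.2 Gaussian Spot Noise

Suppose now that each log-intensity is a gene-specific level plus normal noise:

$$X_{gi}\sim\mathrm N(\mu_g,\tau^2I_d). \tag{7}$$

Take $\Omega=\mathbb R^d$ and $B\ge2$. Let $\Theta_2$ be defined by

$$m\in H^s(B),\qquad |\alpha_g|\le B,\qquad|\mu_g|\le B,\qquad \sigma,\tau\in[1/B,B].$$

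All of these are unknown, and no relation is imposed between $\alpha_g$ and $\mu_g$. Here $S_g=(X_{g1}+X_{g2})/2$, and $\kappa(\cdot\mid S)$ is the $\mathrm N(S,\tau^2I_d/2)$ density. In the estimator we replace $\tau^2$ by

$$\hat\tau^2=\frac1{2nd}\sum_{g\in\mathcal D}|X_{g1}-X_{g2}|^2.$$

Put $L_N=\log N/\log\log N$.

**Theorem 3.** *In model (1) and (7), with randomly chosen duplicates,*

$$\inf_{\hat m}\sup_{\Theta_2}\mathrm{MSE}(\hat m)\asymp N^{-2s/(2s+d)}+\frac1{n+L_N^2}$$

*for all $N\ge N_0$ and $0\le n\le N$. The constants and $N_0$ depend only on $(s,d,B)$. When $n\ge L_N^2$, the conditional profile estimator, with $\hat\tau$ and a rate-optimal $\hat r$, attains the rate.*

There are three regimes.

- If $n\ge N^{2s/(2s+d)}$, the rate is the one available when all gene effects are known.
- If $L_N^2\le n\le N^{2s/(2s+d)}$, the mean squared error is of exact order $1/n$, although $m$ is infinite-dimensional.
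- If $n\le L_N^2$, the duplicates do not affect the rate. For removing the confounding, $N$ single spots are worth about $L_N^2$ duplicate pairs.

The last regime needs a different estimator, which exploits the conditional distribution of $Y$ given $X$. It is constructed in the Appendix. Janzing, Peters, Mooij, and Schölkopf (2009) also used additive noise to learn about a hidden confounder, in a different model.

## 4. APPLICATION TO THE DESIGN OF A SLIDE

### 4.1 Block Effects

Add a print-tip term $\mathbf Z_{gi}^T\boldsymbol\beta$ to (1), with $\boldsymbol\beta$ of fixed dimension. Suppose that the positions of the first spots are fixed before $\mathcal D$ is drawn, and that the layout is independent of the intensities and errors.

The estimators behind Theorems 2 and 3 never use $Y_{g2}$. Their risk bounds therefore hold unchanged, with the bound $B$ imposed on $\alpha_g+\mathbf Z_{g1}^T\boldsymbol\beta$.

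To estimate $\boldsymbol\beta$, regress $Y_{g1}-Y_{g2}$ on $\mathbf d_g=\mathbf Z_{g1}-\mathbf Z_{g2}$. The term $m(X_{g1})-m(X_{g2})$ has mean zero and variance at most $2B^2$. Given the layout, the estimator is thus unbiased, with covariance matrix at most $2(\sigma^2+B^2)(\sum_{\mathcal D}\mathbf d_g\mathbf d_g^T)^{-1}$.

Suppose that the smallest eigenvalue of this sum is of order $n$. Under the conditions of Theorem 3 with $s=2$ and $d=1$, the complete normalization then has error $O(n^{-1/2}+N^{-2/5})$, up to a common additive constant. This is the accuracy that FPH sought by pooling arrays, obtained from a single slide.

### 4.2 The Number of Duplicates

In the discussion of FPH, Sabatti asked how many spots should be replicated. A natural target is the order $N^{-2s/(2s+d)}$ attainable with known gene effects. Our results give the order of $n$ that is necessary and sufficient to reach it.

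| Setting | Order of $n$ |
|---|---|
| Unreplicated genes ignored | $N$ |
| Conditions 1–4, $t\le s$ | $N$ |
| Conditions 1–4, $t>s$ | $N^{s(2t+d)/\{t(2s+d)\}}$ |
| Gaussian class $\Theta_2$ | $N^{2s/(2s+d)}$ |

In the last two rows, the number of extra spots per nuisance parameter tends to zero.

## 5. DISCUSSION

A gene printed once has as many nuisance parameters as it has measurements, or more. Yet a large collection of such genes can carry most of the information about the intensity effect. A gene effect is attached to the gene and not to the realized intensity of its spot, so spot-level variation smooths the confounding. The duplicates reveal how strong this smoothing is, and they have only to estimate what survives it.

The results have limits. The duplicated genes must be a random sample; we have not treated hand-picked controls. The constants are not sharp, and they deteriorate when the spot noise is small relative to the spread of the gene levels. Least squares over nets is used to prove attainability and is not meant as an algorithm. We report no numerical study.

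The independence of the errors and the intensities also matters, a concern raised by Heping Zhang in the discussion of FPH. With $d=1$, suppose that $\varepsilon_{gi}=c(X_{gi}-\mu_g)+\varepsilon'_{gi}$, where $\varepsilon'_{gi}$ is independent noise. Then (1) holds with $m(x)+cx$ and $\alpha_g-c\mu_g$. If $c$ is unknown, no amount of replication recovers the slope of $m$.

## APPENDIX: PROOFS

The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $(s,t,d,B)$. We use four standard facts.

**(F1)** On a unit cube, the classes $H^s(B)$ and $\Lambda^s(B)$ have supremum-norm $\epsilon$-nets of log-cardinality at most $C\epsilon^{-d/s}$. Both are bounded subsets of the Besov space $B^s_{\infty\infty}$ (Triebel 2006, sec. 1.11).

**(F2)** Let $u>0$ and $0<a\le1$, and let $1/h$ be a large integer. There are at least $\exp(ch^{-d})$ smooth functions, supported in the unit cube and of integral zero, whose $L^2$ norms and mutual distances are of exact order $ah^u$. They lie in $H^{u'}(Ca)$ for each fixed $u'\le u$. Suppose that the corresponding data laws are within Kullback–Leibler divergence $c'h^{-d}$ of one law, with $c'$ small. Then every estimator has $L^2$ error, modulo constants, at least $cah^u$ with average probability at least $1/2$. This is the Varshamov–Gilbert construction with Fano's lemma (Tsybakov 2009, chap. 2).

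**(F3)** Given $w_1,\dots,w_\ell\in\mathbb C$ and $\eta>0$, we have $\prod_j|w-w_j|\ge(\eta/e)^\ell$ outside finitely many closed discs whose radii sum to at most $2\eta$. This is Cartan's lemma (Levin 1996, lecture 11).

**(F4)** The $k$-point Gauss–Hermite distribution is supported in $[-2\sqrt k,2\sqrt k]$ and has the same first $2k-1$ moments as $\mathrm N(0,1)$.

**Lemma A.1.** *Let $(V_g,W_g)$, $g\le N$, be independent, and let $\mathcal S$ be an independent simple random sample of size $\nu$. Put $f_0(V)=\bar{\mathrm E}(W\mid V)$, and suppose that $\bar{\mathrm E}(e^{|W|/2}\mid V)\le C_0$. Let $\mathcal F$ be a finite class of functions bounded by $C_0$, and let $e_g$ be arbitrary random variables. If $\hat f$ minimizes $\sum_{\mathcal S}\{W_g+e_g-f(V_g)\}^2$ over $\mathcal F$, then*

$$\mathrm E\|\hat f-f_0\|_V^2\le C\Big\{\min_{\mathcal F}\|f-f_0\|_V^2+\frac{\log|\mathcal F|}{\nu}+\frac1\nu\mathrm E\sum_{\mathcal S}e_g^2\Big\},$$

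*where $\|f\|_V^2=\bar{\mathrm E}f^2(V)$ and $C$ depends only on $C_0$.*

*Proof.* Put $\zeta=W-f_0(V)$, $u_f=f-f_0$, and $\xi_f=u_f^2(V)/2-2\zeta u_f(V)$. Let $f_*$ attain the minimum in the bound. Compare the criterion at $\hat f$ and $f_*$, and use $2eu\le u^2/2+2e^2$ and $-2eu\le u^2+e^2$. This gives

$$\sum_{\mathcal S}\xi_{\hat f,g}\le\sum_{\mathcal S}\{2u_{f_*}^2(V_g)-2\zeta_gu_{f_*}(V_g)+3e_g^2\}. \tag{A.1}$$

The right side has expectation $2\nu\|u_{f_*}\|_V^2+3\mathrm E\sum e_g^2$.

We have $\bar{\mathrm E}\xi_f=\|u_f\|_V^2/2$ and $|\xi_f|\le C|u_f(V)|(1+|\zeta|)$. A second-order expansion therefore gives $\bar{\mathrm E}e^{-a\xi_f}\le\exp(-a\|u_f\|_V^2/4)$ for a small $a=a(C_0)>0$.

By Maclaurin's inequality, the mean of a product of nonnegative numbers over a random $\nu$-subset is at most the $\nu$th power of their average. Hence

$$\mathrm E\sum_{f\in\mathcal F}\exp\Big(\frac{a\nu}{4}\|u_f\|_V^2-a\sum_{\mathcal S}\xi_{f,g}\Big)\le|\mathcal F|.$$

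Keep the term $f=\hat f$, apply Jensen's inequality, and use (A.1). ∎

### Proof of Theorem 1

*Upper bound.* Let $t>s$, and extend all fitted functions by zero outside $\Omega$. By the Cauchy–Schwarz inequality and conditions 2 and 3, $\bar{\mathrm E}(e^{|\alpha|/2}\mid X=x)\le B$ on $\Omega$. The set $\mathcal U$ is a simple random sample. Lemma A.1, with $W_g=Y_{g1}1_\Omega(X_{g1})$ and $e_g=0$, and (F1) give

$$\mathrm E\int_\Omega(\hat r-r)^2p\le CN^{-2s/(2s+d)}. \tag{A.2}$$

Next let $V_g=(X_{g1},X_{g2})$ and $\Delta f(V_g)=\{f(X_{g1})-f(X_{g2})\}1_{\Omega^2}(V_g)$. Step 2 is the procedure of Lemma A.1 with

$$W_g=\Delta r(V_g)-(Y_{g1}-Y_{g2})1_{\Omega^2}(V_g),\qquad e_g=\Delta(\hat r-r)(V_g),\qquad f_0=\Delta b.$$

Given $\mathcal U$, the set $\mathcal D$ is a simple random sample from the complement of $\mathcal U$. The data of that complement are independent of $\hat r$, and its average intensity density is at most $2p$. Thus $\mathrm E\sum_{\mathcal D}e_g^2\le8n\,\mathrm E\int_\Omega(\hat r-r)^2p$. Lemma A.1 now yields

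$$\mathrm E\|\Delta(\hat b-b)\|_V^2\le C\{n^{-2t/(2t+d)}+N^{-2s/(2s+d)}\}.$$

By condition 3, $\|\Delta f\|_V^2\ge c\min_{c'}\int_\Omega(f-c')^2p$. Together with (A.2), this proves the bound.

If $t\le s$, apply Lemma A.1 with $W_g=(Y_{g1}-Y_{g2})1_{\Omega^2}(V_g)$, $e_g=0$, and $f_0=\Delta m$.

*Lower bound.* Take $\sigma=1$. If all $\alpha_g=0$ and all $p_g$ are uniform on $\Omega$, the model is an ordinary regression with at most $2N$ observations. Then (F2) gives the term $N^{-2s/(2s+d)}$.

For the other term, we choose a prior under which single spots have a law free of $m$. Let $w$ be a centered logistic density with scale so small that $\int e^{|y|}w(y)\,dy\le9/8$. Let $m$ range over the family in (F2), with $u=\max(s,t)$, $h\asymp n^{-1/(2u+d)}$, and $a$ small. Draw the $\alpha_g$ independently from the density $w_m(y)=\int_\Omega w\{y+m(x)\}\,dx$, and set

$$p_g(x)=\frac{w\{\alpha_g+m(x)\}}{w_m(\alpha_g)},\qquad x\in\Omega.$$

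Under this prior, $(\alpha_g,X_{g1})$ has density $w\{y+m(x)\}$. So $X_{g1}$ is uniform, and $\alpha_g+m(X_{g1})$ is independent of it with density $w$. The law of an unreplicated gene is therefore the same for every $m$.

For a duplicated gene, reveal $\alpha_g$ as well. The density of $(\alpha_g,X_{g1},X_{g2})$, relative to its density at $m=0$, is

$$\frac{w\{y+m(x_1)\}\,w\{y+m(x_2)\}}{w_m(y)\,w(y)}.$$

Because $\log w$ is Lipschitz, this differs from 1 by at most $C\{|m(x_1)|+|m(x_2)|+\int|m|\}$. Its $\chi^2$ divergence, and hence its Kullback–Leibler divergence, is at most $C\int m^2$. The two responses add $\int m^2$. The total divergence is thus at most $Cna^2h^{2u}\le Ca^2h^{-d}$, and (F2) applies.

It remains to check membership of $\Theta_1$. Condition 1 holds for small $a$. Each ratio $w^{(j)}/w$ is bounded, so $w(y+m)/w(y)-1\in H^t(Ca)$ uniformly in $y$. The same then holds for $p_g-1$, $p-1$, and $p_g/p-1$. For small $a$, conditions 3 and 4 follow for every realization.

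Also $\mathrm Ee^{|\alpha_g|}\le5/4$ for small $a$. Markov's inequality, applied to the average of $e^{|\alpha_g|}-1$, shows that condition 2 fails with probability at most $1/4$. So, with probability at least $1/4$, the parameter lies in $\Theta_1$ and the loss exceeds $ca^2h^{2u}$. This gives the term $n^{-2u/(2u+d)}$. ∎

### Proof of Theorem 2

If $\xi_1,\dots,\xi_N$ are independent random elements of a Hilbert space, independent of $\mathcal D$, then

$$\mathrm E\Big|\frac1n\sum_{\mathcal D}\xi_g-\bar{\mathrm E}\xi\Big|^2\le\frac1n\bar{\mathrm E}|\xi|^2. \tag{A.3}$$

To see this, split the variance into its within-gene and between-gene parts. Sampling without replacement can only reduce the second part.

Put $e=vp$ and $K(x,x')=\bar{\mathrm E}\{\kappa(x\mid S)\kappa(x'\mid S)\}$. Let $\hat e$ and $\hat K$ be the corresponding averages over $\mathcal D$. Fix a density $w$, and define

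$$\delta_0^2=\int\frac{(\hat p-p)^2}{p},\qquad\delta_1^2=\int\frac{(\hat e-e)^2}{p},\qquad\delta_2^2=\iint\frac{(\hat K-K)^2(x,x')}{p(x)w(x')}\,dx\,dx'.$$

Write $\chi'=\bar{\mathrm E}\chi_p\chi_w$. Because $\chi_w\ge1$, (A.3) gives

$$\mathrm E\delta_0^2\le\chi'/n,\qquad\mathrm E\delta_1^2\le(4B^2+\sigma^2)\chi'/n,\qquad\mathrm E\delta_2^2\le\chi'/n. \tag{A.4}$$

We next pass to ratios. Suppose that $|\phi|\le M$, and that $\hat\phi$ is a ratio $\hat a/\hat p$ truncated to $[-M,M]$. Then

$$p|\hat\phi-\phi|\le\hat p|\hat\phi-\phi|+2M|\hat p-p|\le|\hat a-\phi p|+3M|\hat p-p|.$$

Apply this to $v$ and to $Tf$, using the Cauchy–Schwarz inequality in $x'$ for the latter. We obtain

$$\|\hat v-v\|\le\delta_1+6B\delta_0,\qquad\sup_{|f|\le B}\|\hat Tf-Tf\|\le B\delta_2+3B\delta_0.$$

Let $R(f)=f-\hat Tf-\hat r+\hat v$. By (5), for all $|f|\le B$,

$$\|R(f)-(I-T)(f-m)\|\le\delta:=\|\hat r-r\|+\delta_1+B\delta_2+9B\delta_0.$$

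Because $|R(f)|\le6B$, its norms in $L^2(p)$ and $L^2(\hat p)$ differ by at most $6B\{\int(\sqrt{\hat p}-\sqrt p)^2\}^{1/2}\le6B\delta_0$. Comparing $\hat m$ with $m$ in the criterion gives

$$\|(I-T)(\hat m-m)\|\le2\delta+12B\delta_0. \tag{A.5}$$

The operator $T$ is self-adjoint on $L^2(p)$ and fixes constants. It satisfies $\langle f,Tf\rangle=\bar{\mathrm E}(Af)^2\le\lambda\|f\|^2$ when $\int fp=0$. Hence the left side of (A.5) is at least $(1-\lambda)\min_c\|\hat m-m-c\|$. Minkowski's inequality, (A.4), and the infimum over $w$ give (6).

For the last assertion, symmetry gives $Af(S_g)=\mathrm E[\{f(X_{g1})+f(X_{g2})\}/2\mid S_g]$. Within gene $g$, therefore, $\operatorname{var}_gAf\le\frac12\operatorname{var}_gf$. With $\bar V=N^{-1}\sum_g\operatorname{var}_gf$, it follows that

$$\operatorname{var}f-\operatorname{var}Af=\bar{\mathrm E}\{f(X)-Af(S)\}^2\ge\bar V/2.$$

Let $o$ be the minimal overlap, which we may assume positive. Integrating against $\min(p_g,p_{g'})$ shows that $o(\mathrm E_gf-\mathrm E_{g'}f)^2\le2\operatorname{var}_gf+2\operatorname{var}_{g'}f$. So $\operatorname{var}f\le(1+2/o)\bar V\le3\bar V/o$, and $1-\lambda\ge o/6$. ∎

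The next two lemmas are needed only for the regime $n<L_N^2$ of Theorem 3.

**Lemma A.2.** *Let $f$ be entire, with $f(0)=1$ and $|f|\le e^H$ on $|w|\le4R$. Let $w_1,\dots,w_\ell$ be its zeros in $|w|\le2R$. Then $\ell\le H/\log2$, and for $|w|\le R$,*

$$|f(w)|\ge e^{-5H}\prod_j\frac{|w-w_j|}{R},\qquad\Big|\frac{f'(w)}{f(w)}\Big|\le\frac{12H}R+\sum_j\frac1{|w-w_j|}.$$

*Proof.* The bound on $\ell$ is Jensen's formula. Let $F=f/\prod_j\{(w-w_j)/R\}$. The maximum principle gives $|F|\le e^H$ on $|w|\le4R$, and $|F(0)|\ge2^{-\ell}\ge e^{-H}$. Thus $U=H-\log|F|$ is nonnegative and harmonic on $|w|\le2R$, with $U(0)\le2H$. On $|w|\le R$, Harnack's inequalities give $U\le6H$ and $|F'/F|=|\nabla U|\le2U/R$. ∎

**Lemma A.3.** *For $j=1,2$, let $q_j(z,\omega)=\int e^{z\theta+\omega a}\,d\nu_j(\theta,a)$, where $\nu_j$ is a probability measure on $[-1,1]^2$. Put $D=\partial_\omega q_1/q_1-\partial_\omega q_2/q_2$. Suppose that, for an integer $k\ge1$,*

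$$|D(x,\omega)+D(x,-\omega)-2D(x,0)|\le k^{-k}\quad\text{on }[-1,1]^2.$$

*Then $|D(x,0)-D(0,0)|\le C|x|/k$ for all real $x$, with an absolute constant $C$.*

*Proof.* On the real line, $D(x,0)$ is a difference of two means, and its derivative is a difference of two covariances. Both are bounded by 2. We may therefore assume that $k$ is large. Put $R_0=k/1000$. It suffices to show that $|\partial_xD(x_0,0)|\le C/k$ for real $|x_0|\le R_0/4$.

*Step 1: extension to complex arguments.* Define the entire functions

$$\Pi=\prod_{j=1}^2q_j(z,\omega)q_j(z,-\omega)q_j(z,0),\qquad\Phi=\Pi\cdot\{D(z,\omega)+D(z,-\omega)-2D(z,0)\}.$$

On the bidisc of radius $R$ we have $|\Phi|\le8e^{12R}$. Let $P$ be the Taylor polynomial of $\Phi$ of total degree $k$. Cauchy's estimate at radius $k/24$ gives $|\Phi-P|\le16(40R/k)^k$ on the bidisc of radius $R\le k/48$. In particular, $|P|\le C(40/k)^k$ on $[-1,1]^2$.

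Expand $P$ in products of Chebyshev polynomials. Each coefficient is at most four times the last bound. The Chebyshev polynomial of degree $j$ is at most $(3R)^j$ in modulus on $|z|\le R$, for $R\ge1$. Hence

$$|\Phi|\le Ck^2(120R_0/k)^k\le e^{-k}\quad\text{on the bidisc of radius }R_0. \tag{A.6}$$

*Step 2: a bound away from zeros.* We claim that

$$|z|\le R_0\ \text{ and }\ \min_j|q_j(z,0)|\ge e^{-R_0}\quad\Longrightarrow\quad|D(z,0)|\le265. \tag{A.7}$$

Apply Lemma A.2, with $R=R_0$ and $H=6R_0$, to the four functions $f(\omega)=q_j(z,\pm\omega)/q_j(z,0)$. For any $w'$, the area averages of $\log^-(|\omega-w'|/R_0)$ and $R_0/|\omega-w'|$ over $|\omega|\le R_0$ are at most $1/2$ and $2$. The average of $\log^-|f|+R_0|f'/f|$ is therefore at most $22H=132R_0$.

At some $\omega$ in the disc, the sum of the four such quantities is at most $528R_0$. At that point,

$$|\Pi|\ge e^{-534R_0}\ge e^{-k},\qquad|D(z,\omega)|+|D(z,-\omega)|\le528.$$

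By (A.6), $|\Phi/\Pi|\le1$ there, and (A.7) follows.

*Step 3: the contribution of the poles.* Fix a real $|x_0|\le R_0/4$, and put

$$f_j(w)=\frac{q_j(x_0+w,0)}{q_j(x_0,0)},\qquad f=f_1f_2,\qquad\phi(w)=D(x_0+w,0).$$

We have $|f_j(w)-1|\le e^{|w|}-1$. Thus $|f_j(w)|\le e^{|w|}$, and $\phi$ has no pole in $|w|\le1/2$. By (A.7), $|\phi(w)|\le265$ whenever $|w|\le R_0/4$ and $|f(w)|\ge e^{-R_0/2}$.

Let $l^*$ be the largest integer with $2^{l^*}\le R_0/1000$. For $-1\le l\le l^*$, put $R=2^l$ and

$$\eta_l=\exp\{5-R_0/(24R)\}<1/100.$$

Use Lemma A.2 with $H=8R$, so that $\ell\le12R$, and then (F3). On $|w|\le R$ we get

$$|f(w)|\ge e^{-40R}(\eta_l/e)^{12R}\ge e^{-R_0/2}$$

outside discs whose radii sum to at most $2\eta_l2^l$. Call these the discs of level $l$.

Because the discs are small, we can choose $r_l\in(2^{l-1},2^l)$ so that the circle $|w|=r_l$ misses the discs of level $l$ and, if $l<l^*$, those of level $l+1$. Let $J_l$ be the sum of the residues of $\phi(w)/w^2$ inside this circle. Then $J_{-1}=\phi'(0)$, and $|J_{l^*}|\le265/r_{l^*}\le C/k$.

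Each disc of level $l$ lies wholly inside or wholly outside the annulus $r_{l-1}<|w|<r_l$. Those inside cover the poles in the annulus. The boundary of their union has length at most $4\pi\eta_l2^l$, and on it $|\phi|\le265$ and $|w|\ge2^{l-2}$. The residue theorem gives $|J_l-J_{l-1}|\le C2^{-l}\eta_l$. Therefore

$$|\phi'(0)|\le\frac Ck+C\sum_{l\ge0}2^{-l}e^{-ck2^{-l}}\le\frac Ck.\qquad∎$$

### Proof of Theorem 3

*(a) Estimation of $r$.* Define

$$q(x,\omega)=\sum_g\pi_g\exp(x^T\mu_g/\tau^2+\omega\alpha_g),\qquad\pi_g\propto e^{-|\mu_g|^2/(2\tau^2)},\quad\sum_g\pi_g=1.$$

Then $b(x)=\partial_\omega\log q(x,0)$. The derivatives of $b$ are joint cumulants of bounded variables, so $r\in H^s(C)$ on $\mathbb R^d$.

On the unit cube with corner $l\in\mathbb Z^d$, take a net of this class with radius $\epsilon(1+|l|)^{2s}$. Use only the zero function once the radius exceeds $C$. By (F1), the product of these nets has log-cardinality at most

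$$C\epsilon^{-d/s}\sum_l(1+|l|)^{-2d}\le C\epsilon^{-d/s}.$$

Because $p$ has Gaussian tails, the product approximates $r$ within $C\epsilon$ in $L^2(p)$. Apply Lemma A.1 to all first spots, with $\epsilon=N^{-s/(2s+d)}$, and truncate the fit to $[-2B,2B]$. This gives

$$\mathrm E\|\hat r-r\|^2\le CN^{-2s/(2s+d)}. \tag{A.8}$$

*(b) The upper bound with $1/n$.* Let $n\ge1$. The overlaps are bounded below, so $1-\lambda\ge c$. If $|\tau'^2/\tau^2-1|\le1/4$, then

$$\kappa_{\tau'}(x\mid S)+|\partial_{\tau'}\kappa_{\tau'}(x\mid S)|\le\bar\kappa(x-S):=C\exp\{-3|x-S|^2/(4\tau^2)\}.$$

Take $w(x)\propto(1+|x|)^{-d-1}$, and put

$$\Gamma(S)=\int\frac{\bar\kappa^2(x-S)}{p(x)}\,dx\int\frac{\bar\kappa^2(x'-S)}{w(x')}\,dx'.$$

The second factor lies between 1 and $C(1+|S|)^{d+1}$. Also $p(x)\ge c\exp\{-|x|^2/(2\tau^2)-C|x|\}$, and the density of $S$ is at most $C\exp(-|S|^2/\tau^2+C|S|)$. The quadratic form

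$$|S|^2+\tfrac32|x-S|^2-\tfrac12|x|^2$$

is positive definite in $(x,S)$. Hence $\chi\le\bar{\mathrm E}\Gamma(S)\le C$.

Inequality (A.5) remains valid when $\hat p$, $\hat e$, and $\hat K$ are computed with $\hat\tau$. On the event $|\hat\tau^2/\tau^2-1|\le1/4$, the mean value theorem shows that this changes each $\delta_j$ by at most

$$C|\hat\tau-\tau|\cdot\frac1n\sum_{\mathcal D}(1+|\varepsilon_{g1}|)\Gamma(S_g)^{1/2}.$$

The two factors are independent, because normal sums and differences are independent. Their product thus has second moment at most $C/n$. The complementary event has probability at most $C/n$, and the loss never exceeds $4B^2$. With (A.4) and (A.8), we conclude that

$$\mathrm{MSE}(\hat m)\le C\{N^{-2s/(2s+d)}+1/n\}.$$

*(c) The upper bound with $L_N^{-2}$.* This part uses first spots only. On $Q=[-1,1]^{d+1}$, let

$$G(x,\omega)=p(x)\,\bar{\mathrm E}(e^{\omega Y}\mid X=x).$$

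Uniformly over $\Theta_2$, the function $G$ is bounded above and below, and is Hölder with exponent $\min(s,1)$, on a neighborhood of $Q$. Moreover,

$$\partial_\omega\log G=m(x)+\sigma^2\omega+\partial_\omega q/q, \tag{A.9}$$

and $\partial_\omega^2\log G$ is bounded.

With $h=N^{-1/(2d)}$, define

$$\hat G(x,\omega)=\frac1{N(2h)^d}\sum_ge^{\omega Y_{g1}}1\{|X_{g1}-x|_\infty\le h\}.$$

Its bias is $O(h^{\min(s,1)})$ and its variance is $O(N^{-1/2})$, uniformly on $Q$. Choose a point of $\Theta_2$, marked by tildes, for which $\tilde G$ minimizes the $L^2(Q)$ distance to $\hat G$ to within $1/N$. By separability, the choice can be made measurably from a countable set.

With probability at least $1-CN^{-c}$, we have $\|\tilde G-G\|_{L^2(Q)}\le N^{-c}$. On this event, Hölder continuity gives $\sup_Q|\log(\tilde G/G)|\le CN^{-c'}$. Interpolation with the bounded second derivative then gives $\sup_Q|\partial_\omega\log(\tilde G/G)|\le CN^{-c'/2}$.

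A second difference in $\omega$ removes the first two terms of (A.9). So $D=\partial_\omega\tilde q/\tilde q-\partial_\omega q/q$ satisfies

$$|D(x,\omega)+D(x,-\omega)-2D(x,0)|\le CN^{-c'/2}\quad\text{on }Q.$$

For each unit vector $\mathbf e$, apply Lemma A.3 to $\tilde q(z\mathbf e/B^3,\omega/B^3)$ and $q(z\mathbf e/B^3,\omega/B^3)$, with an integer $k\asymp L_N$. Because $D(x,0)=\tilde b(x)-b(x)$, we obtain

$$|(\tilde b-b)(x)-(\tilde b-b)(0)|\le C|x|/L_N\qquad\text{for all }x\in\mathbb R^d.$$

Off the event, $|\tilde b-b|\le2B$. By (A.8), the estimator $\hat r-\tilde b$ has mean squared error at most $C\{N^{-2s/(2s+d)}+L_N^{-2}\}$. Parts (b) and (c) together prove the upper bound.

*(d) The lower bound.* Take $\sigma=\tau=1$. The submodel $\alpha_g=0$, $\mu_g=0$ and (F2) give the term $N^{-2s/(2s+d)}$.

For the other term, let $m$ and $\mu_g$ involve only the first coordinate, so that we may take $d=1$. Put

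$$k=\lceil3L_N\rceil,\qquad\gamma=\frac1{16k},\qquad\theta=\frac{c_0}{\sqrt{n+k^2}},$$

where $c_0\le1/32$ is small. Then $\theta\le\gamma/2$. Let $\xi=(\xi_1,\xi_2)$ be standard normal, independently for each gene, and consider two models:

$$\begin{aligned}\text{Model 1:}&\quad m(x)=\theta x,&&\mu=\sqrt\gamma\,\xi_1,&&\alpha=\sqrt\gamma\,\xi_2;\\ \text{Model 0:}&\quad m(x)=0,&&\mu=\sqrt\gamma\,\xi_1,&&\alpha=a_1\xi_1+a_2\xi_2.\end{aligned}$$

Here $a_1=\theta(1+\gamma)/\sqrt\gamma$ and $a_1^2+a_2^2=\gamma+\theta^2(1+\gamma)\le2\gamma$. This is possible because $a_1^2\le\gamma$.

A single spot has the same normal law in both models. A duplicate pair is centered normal in both, with covariance matrices that differ by $O(\theta)$, and the matrix in Model 0 is at least the identity. The total Kullback–Leibler divergence is therefore at most $Cn\theta^2$. For small $c_0$, the total variation distance is at most $1/4$.

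Two modifications bring the models into $\Theta_2$. First, replace $\xi_1$ and $\xi_2$ by independent $k$-point Gauss–Hermite variables. This moment-matching device is standard for normal mixtures (Wu and Yang 2020). By (F4), $|\mu|\le1$ and $|\alpha|\le1$.

After the transformation $Y_i\mapsto Y_i-m(X_i)$, the data of one gene are $\mathrm N(U,I)$ given $\xi$, where $U$ is linear in $\xi$ and $|U|^2\le6\gamma|\xi|^2$. Let $U'$ be its quadrature version. The likelihood ratios of $\mathrm N(y,I)$ and $\mathrm N(y',I)$ to $\mathrm N(0,I)$ have inner product $e^{y^Ty'}$ under $\mathrm N(0,I)$. So the squared total variation distance between the two mixtures is at most

$$\sum_{j\ge0}\frac{|\mathrm EU^{\otimes j}-\mathrm EU'^{\otimes j}|^2}{j!}.$$

The terms with $j<2k$ vanish. For $j\ge2k$, both versions satisfy $\mathrm E|\xi|^j\le(4j)^{j/2}$, so the $j$th term is at most $4(24e\gamma)^j\le4(5/k)^j$. For large $N$, the distance per gene is thus at most $C(5/k)^k\le N^{-2}$. Over all genes it is $o(1)$.

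Second, replace $\theta x$ by $\psi(\theta x)$, where $\psi$ is smooth and compactly supported, $|\psi|\le2$, and $\psi(y)=y$ for $|y|\le1$. The new curve is in $H^s(B)$ for large $N$. The data change only if some $|X_{gi}|>1/\theta\ge32k$. This has probability $o(1)$, because $k^2/\log N\to\infty$.

We now have two priors on $\Theta_2$ whose data laws are within total variation distance $1/2$. On $[0,1]^d$, their curves are at $L^2$ distance $\theta/\sqrt{12}$ modulo constants, and $p\ge c$. Le Cam's two-point argument gives a risk of at least $c\theta^2\asymp1/(n+L_N^2)$. ∎
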